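# The Price of Short Routes in Scale-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much traffic a scale-free network can carry when no route may be more than $s$ hops longer than a shortest path. The network is the configuration model with $N$ nodes, degree exponent $2<\lambda<3$, minimum degree at least 3, and maximum degree $K$ between the cutoffs $N^{1/2}$ and $N^{1/(\lambda-1)}$. For every fixed $s$, the smallest maximal betweenness of a static routing protocol is $NK^{1+(\lambda-2)^{s+1}+o(1)}$ with high probability. As $s$ grows, this scaling approaches $NK$, the estimate that Sreenivasan *et al.* derived for the topological bottleneck. It stays there until $s$ reaches an explicit threshold $R$ of order $\ln\ln N$, and then falls to $NK^{3-\lambda+o(1)}$. At $2R$ it falls again, to within a factor $N^{o(1)}$ of the vertex separator bound.

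---

A communication network should deliver each packet quickly, and it should deliver many packets at once. On a scale-free network these aims conflict. Distances are short because of the hubs, but a hub processes packets no faster than any other router. If every node injects packets for uniformly random destinations, congestion sets in at a rate $\gamma_c$ proportional to $N/B$. Here $B$ is the maximal betweenness, the largest number of routes through one node. Lowering $B$ means sending some packets the long way around the hubs.

Sreenivasan *et al.* [1] showed that every static routing protocol (SRP) has $B\ge B_T$. The topological bound $B_T$ is the maximum of $|A||A'|/|X|$ over partitions of the nodes in which $X$ separates $A$ from $A'$. They estimated it from above by $B_e=N^{\lambda/(\lambda-1)}$, or by $B_e=N^{3/2}$ when degrees are cut off at $N^{1/2}$. In both cases $B_e=NK$, where $K$ is the maximum degree. They also found numerically that avoiding hubs greatly improves on shortest path routing, and attributed the gain to routes that are only slightly longer. This raises two questions: (1) How much capacity does each extra hop buy? (2) Is $B_e$ only an estimate, or is it the true limit for a natural class of protocols?

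In this Letter we answer both for the configuration model with $2<\lambda<3$ and minimum degree at least 3, for the two cutoffs above and all those in between. Each extra hop raises the optimal ratio $B/B_e$ to the power $\lambda-2$, up to a factor $N^{o(1)}$. Beating $B_e$ by a power of $N$ is possible, but it takes detours of order $\ln\ln N$.

The optimization of $B$ has been studied numerically, both without [2,3] and with [4] a constraint on route lengths. Rigorous bounds on edge congestion in power-law graphs [5] do not keep routes close to shortest. Hop-constrained routing on general graphs [6] loses polylogarithmic factors in length. The closest rigorous work concerns distances. Deleting all nodes of degree above a fixed power of $N$ lengthens a typical distance by $O(1)$ hops [7,8]. Ref. [8] also describes typical shortest paths and counts those between hubs, and Ref. [9] finds the diameter. These results do not determine loads, which for $s\ge1$ turn out to be set by polynomially rare pairs of nodes. We use the picture of doubly exponential degree growth from [7,8], and adapt the treatment of slowly growing neighborhoods from [9].

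*The Routing Problem with Bounded Detours.* Fix
$$q=\lambda-2\in(0,1),\qquad \tfrac12\le\beta\le\tfrac1{1+q},\qquad m\ge3 .$$
The degrees $k_v$ have minimum $m$, attained by $\Omega(N)$ nodes, and maximum $K=N^{\beta+o(1)}$. The number of nodes of degree at least $y$ is $O(Ny^{-1-q})$ for all $y\ge1$, and $\Omega(Ny^{-1-q})$ for $1\le y\le K/\ln N$. Independent degrees with $P(k)\propto k^{-\lambda}$ for $k\ge m$, cut off at $N^\beta$ or not at all, meet these conditions with probability arbitrarily close to one for suitable implied constants. The graph $G$ is a uniformly random pairing of the $M=\sum_vk_v=\Theta(N)$ half-edges. Loops and repeated edges may be erased without affecting routing.

An SRP assigns one path to each pair of nodes. Let $B(s)$ be the smallest maximal betweenness among SRPs in which the route of *every* pair $u,v$ has length at most $d(u,v)+s$. We count the endpoints as part of a route. Put
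$$R=\Big(\frac1{|\ln q|}+\frac1{\ln(m-1)}\Big)\ln\ln N,\qquad \kappa_\infty=\max\{0,\,1-(m-1)q\}.$$
The quantity $2R$ is the asymptotic diameter found in [9] for $\beta>1/2$. Our result is that for every fixed $\delta>0$, with high probability (w.h.p.),
$$B(s)=NK^{\kappa+o(1)},\qquad
\kappa=\begin{cases}
1+q^{s+1}, & s\ge0\text{ a fixed integer},\\
1, & s\to\infty,\ s\le(1-\delta)R,\\
1-q, & (1+\delta)R\le s\le(2-\delta)R,\\
\kappa_\infty, & s\ge(2+\delta)R,
\end{cases}\tag{1}$$
and $B_T=NK^{\kappa_\infty+o(1)}$.

For $\lambda=2.5$ and $K=N^{1/2}$, the exponents of $N$ at $s=0,1,2,\dots$ are $7/4,\ 13/8,\ 25/16,\dots$, and the three plateaus are at $3/2$, $5/4$ and $1$. These are asymptotic values, since $R$ is only a few hops at sizes that can be simulated.

We use the following conventions. The number $\epsilon>0$ is small and fixed, and is sent to zero after $N\to\infty$. A *hub* is a node of degree at least $N^\epsilon$. The sign $\lesssim$ denotes an inequality up to a factor $N^{O(\epsilon\ln(1/\epsilon))}$. Implied constants may depend on $\epsilon$ unless $\epsilon$ is displayed inside them. The *volume* of a set of nodes is its total degree.

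Nodes of degree at least $y$ have volume $O(Ny^{-q})$. There is a constant $C$ such that $\Theta(Ny^{-1-q})$ nodes have degree in $[y,Cy]$, for $1\le y\le K/\ln N$. A *layer at level* $z\in(0,\beta)$ is a set of $\Theta(N^{1-(1+q)z})$ nodes with degrees in $[N^z,CN^z]$. Any fixed number of layers can be chosen disjoint.

We often reveal the pairing one edge at a time. While $o(N)$ edges have been revealed, the degree $k$ of the next partner satisfies $\mathbb E\min(k,y)=O(y^{1-q})$. By Markov's inequality,
$$\Pr(n\text{ pairings reach nodes of volume}>y)=O(ny^{-q}).\tag{2}$$

For upper bounds it suffices to split each pair's traffic among admissible walks. Erasing loops and choosing one route per pair at random [10] at most doubles a load bound that is at least $N$, by Chernoff's inequality.

*Routing between Hubs.* We first set aside some independent randomness. Order the edges at random and cut them into $J=O(1)$ equal blocks $G_1,\dots,G_J$. Condition on $G-G_j$ and reveal the first half of $G_j$. By the hypergeometric Chernoff bound, w.h.p. every node with $k_v\ge\ln^2N$ keeps at least $k_v/4J$ unrevealed half-edges throughout. While this holds, the next edge joins two such nodes $v\ne w$ with probability at least $k_vk_w/(4JM)^2$.

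We can therefore couple the revealed edges with independent trials, each of which produces $vw$ with exactly this probability, so that an edge produced is the edge revealed. Run a Poisson number of trials with mean $M/8J$. The multiplicities of the pairs $vw$ are then independent Poisson variables. Split each into $k_vk_w$ equal Poisson parts, one for each pair of half-edges. Call such a pair a *link*, and call it *open* if its part is nonzero.

This gives a graph $\Gamma_j$, independent of $G-G_j$, whose links are open independently with probability $\Theta(1/N)$. W.h.p. nodes joined by an open link are adjacent in $G$.

A *profile* is a fixed sequence of positive levels $z_0,\dots,z_n$. For $n\ge2$ and $0<t<n$, put
$$V_t=z_0+(1-q)\!\sum_{0<r<t}\!z_r,\qquad V'_t=z_n+(1-q)\!\sum_{t<r<n}\!z_r,\qquad \Sigma=V_t+V'_t+(1-q)z_t .$$
The sum $\Sigma$ does not depend on $t$. The profile is *feasible* if
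$$V_t>qz_t\ \text{ and }\ V'_t>qz_t\quad(0<t<n),\qquad \Sigma>1.\tag{3}$$

**(A)** *Take a feasible profile whose internal levels are at most $\alpha<\beta$. Let $D(a,b)$ be a demand between distinct nodes with $k_a\ge N^{z_0}$ and $k_b\ge N^{z_n}$, independent of $\Gamma_j$. Suppose that its total is at most $W$, and that each node is an endpoint of at most $\Lambda$ of it. Then w.h.p. $D$ can be split among paths of length $n$ in $\Gamma_j$ with every node load at most*
$$N^{o(1)}\max\{\Lambda,\ WN^{(1+q)\alpha-1}\}.$$

To prove this, choose disjoint layers $L_t$ at the internal levels. Consider paths from $a$ to $b$ through $L_1,\dots,L_{n-1}$ that use only the first $\lceil N^{z_t}\rceil$ half-edges of the node in position $t$. For a subgraph $F$ of the path $0,1,\dots,n$, let
$$\Phi(F)=\prod_{t\in F,\ 0<t<n}N^{1-(1+q)z_t}\prod_{\{t,t+1\}\in F}N^{z_t+z_{t+1}-1}.$$
This factorizes over the components of $F$. The components $[0,t]$, $[t,n]$ and $[0,n]$ contribute the exponents $V_t-qz_t$, $V'_t-qz_t$ and $\Sigma-1$, all positive. An internal component $[t,t']$ contributes $1-(1+q)z_t$ if $t=t'$, and at least $1-qz_t-qz_{t'}$ otherwise. Both are at least $1-(1+q)\alpha>0$.

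The number $Y_{ab}$ of open paths has mean $\mu=\Theta(N^{\Sigma-1})$. Janson's inequality [11] bounds $\Pr(Y_{ab}\le\mu/2)$ by $\exp(-\mu^2/8\Xi)$, where $\Xi$ is the expected number of ordered pairs of open paths sharing a link. Classifying these pairs by their common edges $F$ gives $\Xi=O(\sum_F\mu^2/\Phi(F))\le\mu^2N^{-\Omega(1)}$. Hence w.h.p. $Y_{ab}\ge\mu/2$ for all $a,b$. Split $D(a,b)$ equally among these paths.

The transit load of $w\in L_t$ is then at most a constant times
$$N^{1-\Sigma}\sum_{a,b}D(a,b)\,\#\{\text{open paths from $a$ to $b$ through }w\}.$$
This is a multilinear polynomial of bounded degree, with nonnegative coefficients, in polynomially many independent indicators. By the Kim–Vu inequality [12], such a polynomial is at most $(\ln N)^{O(1)}$ times the largest expectation among itself and its partial derivatives, except with probability $o(1/N)$.

A derivative fixes some links, which can be placed along the path in $O(1)$ ways. For one placement, let $F$ consist of those edges and the position $t$. If $F$ contains $0$ or $n$, the contribution to the expectation is $O(\Lambda/\Phi(F))=O(\Lambda)$. Otherwise it is $O(W/\Phi(F))=O(WN^{(1+q)\alpha-1})$. This proves (A).

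As a first use, take $z_t=\min\{1/3,\epsilon q^{-t/2},\epsilon q^{-(n-t)/2}\}$. By induction $V_t\ge z_{t-1}>qz_t$, and likewise for $V'_t$. Also $\Sigma>1$ for some $n=O(\ln(1/\epsilon))$. Thus w.h.p. all hubs $a,b$ satisfy
$$d(a,b)\le\Delta=O(\ln(1/\epsilon)).\tag{4}$$

*The Bottlenecks.* If all admissible routes of $Z$ pairs meet a set $X$, then $B(s)\ge Z/|X|$. This is the argument of [1], except that removing $X$ need only delay the pairs by more than $s$ hops.

For fixed $s$, let $X$ consist of one node $h$ of degree $K$. We look for sources that reach $h$ so early that $s$ further hops cannot make up for its loss. Set
$$g=q^{s+1}(\beta-\epsilon),\qquad g'=1-\beta-\epsilon .$$
Both are smaller than $\beta$ and than $1-\beta$. Fix $i$ with $q^i\le\epsilon$. For $0\le t\le i$, take disjoint layers $L_t$ and $L'_t$ at levels $q^{i-t}g$ and $q^{i-t}g'$. An *ascent* is a path through $L_0,\dots,L_i$, or through $L'_0,\dots,L'_i$, that ends with an edge to $h$.

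Let $U_{i+1}=\{h\}$, and let $U_t$ be the set of nodes of $L_t$ with an open link to $U_{t+1}$ in $\Gamma_1$. Given $U_{t+1}$, the nodes $v\in L_t$ belong to $U_t$ independently, with probabilities $\Theta(\min\{1,k_v\operatorname{vol}(U_{t+1})/N\})$. Induction and Chernoff's inequality give
$$|U_t|=|L_t|N^{\beta+g-1+o(1)}\ge N^{\beta-qg-o(1)}.$$
The same holds with primes. So w.h.p. there are $\Pi N^{o(1)}$ pairs in $U_0\times U'_0$, where
$$\Pi=|L_0||L'_0|N^{2\beta+g+g'-2}\gtrsim NK^{1+q^{s+1}}.$$
Each of these pairs is at distance at most $2i+2$. The expected number of pairs of ascents in $G$, one of each kind, is also $\Pi N^{o(1)}$, because a node of $L_t$ has $\Theta(1)$ expected edges to $L_{t+1}$.

Condition on the presence of two such ascents, starting at $a$ and $b$. The other half-edges are still paired uniformly. Choose exponents $v_t$ slightly above $q^{i-t}g$ for $0\le t\le i+s+1$, with $qv_{t+1}>v_t$. Choose $v'_t$ in the same way for $g'$ and $0\le t\le i$. Since $q^{-s-1}g+g'=1-2\epsilon$, we may assume $v_{i+s+1}+v'_i\le1-\epsilon$.

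In $G-h$, explore the ball of radius $i$ about $b$. Then explore the ball of radius $i+s+1$ about $a$, and pair its remaining half-edges. Stop if either exploration touches the other ball or the other ascent.

Suppose the ball of radius $t$ about $a$ has volume at most $N^{v_t}$. It then contains no later node of its own ascent, as those degrees are too large, so the conditioned edges add at most the next node. By (2), the next ball has volume at most $N^{v_{t+1}}$, except with probability $O(N^{v_t-qv_{t+1}})$. The same holds for $b$. While these volume bounds hold, the probability of stopping is $O(N^{-\epsilon})$.

Hence $d_{G-h}(a,b)>2i+2+s$, except with conditional probability $N^{-\Omega(1)}$. By Markov's inequality, w.h.p. all but a vanishing fraction of $U_0\times U'_0$ must be routed through $h$. This is the lower bound in the first line of (1).

For the other lines, let $X$ be the set of nodes of degree at least $K/\ln N$. Then
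$$|X|=NK^{-1-q+o(1)},\qquad \operatorname{vol}(X)=NK^{-q+o(1)}.$$
We look for neighbors of $X$ whose other edges lead into slowly growing trees. Let $r_1$ and $r_2$ be the integer parts of $(1-\epsilon)\ln\ln N/\ln(m-1)$ and $(1-\epsilon)\ln\ln N/|\ln q|$. Put $w_0=\ln N$ and $w_{t+1}=(C'w_t)^{1/q}$, with $C'$ a large constant. Then $w_{r_2}=N^{o(1)}$.

In one trial, pair a free half-edge of $X$ and explore outward from the node $u$ that it reaches. Require degree $m$ in generations $0,\dots,r_1$, and volume at most $w_t$ in generation $r_1+t$ for $1\le t\le r_2$. Abandon the trial as soon as a requirement fails or a previously seen node is reached. A trial uses at most two half-edges of $X$, so we can run $\lfloor\operatorname{vol}(X)/2\rfloor$ trials.

Previously seen nodes of degree at most $w_{r_2}$ have total volume at most $N^{1-q\beta+o(1)}$, so meeting one is polynomially unlikely. Whatever the past, the first stage succeeds with probability $\exp[-O((\ln N)^{1-\epsilon})]$. By (2), each later generation succeeds with probability at least $1/2$.

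W.h.p. we thus obtain a set $U$ of $NK^{-q-o(1)}$ neighbors of $X$. Their balls of radius $r_1+r_2\ge(1-\epsilon)R-2$ in $G-X$ are disjoint and contain no hub. Take $\epsilon<\delta/2$.

By (4), a node of $U$ is within $\Delta+1$ hops of each of the $\Theta(N^{1-(1+q)\epsilon})$ hubs. If $s\le(1-\delta)R$, all these pairs must use $X$, so $B(s)\gtrsim N|U|/|X|\gtrsim NK$.

Two nodes of $U$ are within $\Delta+2$ hops of each other. If $s\le(2-\delta)R$, they must use $X$, so $B(s)\ge\binom{|U|}2/|X|\ge NK^{1-q-o(1)}$.

Finally we bound $B_T$, which is at most $B(s)$ for every $s$. The neighbors of a node of degree $m$ give $B_T=\Omega(N)$. If $(m-1)q<1$, run instead $\lfloor\operatorname{vol}(X)/2m\rfloor$ trials that require $u$ to be a new node of degree $m$ with all its edges going to $X$. Each succeeds with conditional probability at least $K^{-(m-1)q-o(1)}$. So w.h.p. $X$ cuts off at least $NK^{-mq-o(1)}$ nodes, a positive power of $N$. In both cases $B_T\ge NK^{\kappa_\infty-o(1)}$.

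*Reaching the Hubs.* We now construct protocols that meet these bounds, beginning with the two ends of a route. Let $\rho(u)$ be the distance from $u$ to the nearest hub. The *cell* of $w$ is the set of nodes $u$ joined to $w$ by a path of length at most $\rho(u)+\Delta$ that contains no hub, except possibly $w$.

**(B)** *W.h.p. every node $u$ can be given an access path of length at most $(1+\epsilon)R$ to a hub $h(u)$, so that each node $w$ lies on $\lesssim k_w^{\kappa_\infty}$ access paths. Moreover, the cell of each node $w$ has size $\lesssim k_w$.*

Let $G'$ be the subgraph induced by the nodes of degree at most $CN^\epsilon$. Put $\omega=(\ln N)^{2/(1-q)}$ and $y_j=\omega(N^\epsilon/\omega)^{q^j}$, so that $y_{j+1}=y_j^q\ln^2N$. A node with degree in $[y_{j+1},y_j)$ has a neighbor with degree in $[y_j,Cy_j]$, except with probability $e^{-\Omega(\ln^2N)}$. Thus w.h.p., for all $j\le\ln N$,
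$$\text{a non-hub of degree at least $y_j$ is within $j$ steps of a hub in }G'.\tag{5}$$
In particular, a node of $G'$ with degree at least $2\omega$ is within $\lceil\ln\ln N/|\ln q|\rceil$ steps of a hub in $G'$. Note also that $\prod_{j\le O(R)}y_j\le N^{\epsilon/(1-q)+o(1)}$.

Explore $G'$ from $u$ by generations, for at most $R$ generations. Stop on meeting a node of $G'$ with degree at least $2\omega$, or a generation with at least $2\omega$ free half-edges. In the latter case one more step finds a node with degree in $[2\omega,2C\omega]$, except with probability $e^{-\Omega(\ln^2N)}$.

Call a pairing *lost* if it leaves $G'$ or returns to an explored node. There are $(\ln N)^{O(1)}$ pairings, each lost with conditional probability $O(N^{-q\epsilon})$. So w.h.p. no exploration has more than a constant number $C_1$ of losses. A generation with $n$ free half-edges and $\ell$ losses is followed by one with at least $(m-1)(n-2\ell)$.

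If the exploration survives, then within $O(1)$ generations a run without losses brings $n$ above $4C_1$. From then on it has at least $(m-1)^t$ free half-edges after $t$ further generations. It therefore reaches $n\ge(\ln N)^{1+\epsilon/3}$ within $(1+\epsilon/3)\ln\ln N/\ln(m-1)+O(1)$ generations.

Beyond this point, for any constant $y$, new nodes with degree in $[y,Cy]$ multiply $n$ by $\Omega(y^{1-q})$ in each generation. The failure probability is exponentially small in $n$. For large $y$, at most $\epsilon R/3$ more generations are needed. Altogether, $u$ is within $(1+\epsilon)R$ steps of a hub in $G'$.

Give such a node a shortest path in $G'$ to the set of hubs. By (5), the node $j\ge1$ steps from the end of this path has degree below $y_{j-1}$. Multiplying these degree bounds shows that $\lesssim1$ such paths pass through any node.

Now suppose the exploration dies out. Every pairing that is not lost increases the number of free half-edges, so the component of $u$ in $G'$ has bounded volume. Since $m\ge3$, a single loss cannot end an exploration. A cycle in the component therefore requires a return and a second loss, which has probability $O(N^{-1-q\epsilon})$. So w.h.p. all these components are trees, and each has at least $m$ edges leaving $G'$. Send its nodes to the outside neighbor $h$ of least degree.

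To count the components sent to $h$, explore a bounded number of pairings beyond each half-edge of $h$ in turn. A new component is sent to $h$ only if $m-1$ of these pairings reach nodes of degree at least $k_h$. This has conditional probability $O(k_h^{-(m-1)q})$. By Chernoff's inequality, w.h.p. every $h$ receives $O(k_h^{\kappa_\infty}\ln N)$ nodes. Nodes outside $G'$ get the trivial path.

For the cells, consider a path that places $u$ in the cell of $w$. It has length $O(R)$, and its node $j\ge1$ steps from $w$ has $\rho\ge j-\Delta$. The degree of that node is below $N^\epsilon$, and by (5) it is below $y_{j-\Delta-1}$ when $j>\Delta$. The number of such paths is at most $k_wN^{\epsilon\Delta+\epsilon/(1-q)+o(1)}\lesssim k_w$. This proves (B).

If a pair $u,v$ has a shortest path with no hub, we always use it. By (4) its length is at most $\rho(u)+\rho(v)+\Delta$, so each node on it has $u$ or $v$ in its cell. These pairs cause load $\lesssim N$.

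*A Protocol for Fixed Detours.* Put $\theta=\beta(1+q^{s+1})$ and take $\epsilon<q^{s+1}$. Since $\beta\ge1/2$, we have $2\theta\ge1+\epsilon$. Our target is load $\lesssim N^{1+\theta}$.

For each remaining pair $u,v$, fix a shortest path, with first hub $a$ and last hub $b$. Keep the segments from $u$ to $a$ and from $b$ to $v$. By (4), $u$ lies in the cell of every node of the first segment, and likewise for $v$. These segments therefore cause load $\lesssim NK$, and $\lesssim k_ak_b$ pairs share the same $a,b$. It remains to route a demand $k_ak_b$ between all distinct hubs, with detour at most $s$.

Choose $\eta\le\epsilon^2/8$ with $\beta/\eta$ an integer. Give each node $v$ the level in $\{\eta,2\eta,\dots,\beta\}$ nearest to $\log_Nk_v$. Use $J=\Delta+1$ blocks, so that every shortest path between hubs misses some block.

For each block $j$ and each sequence of levels $x_0,\dots,x_n$ with $n\le\Delta$, form a *class* as follows. If an ordered pair of hubs $a,b$ is joined by a shortest path of $G-G_j$ with these levels, include one such path, chosen by a fixed rule, with weight $k_ak_b$. The class depends only on $G-G_j$. Every pair occurs in a class with $n=d(a,b)$, and there are $O(1)$ classes. So it suffices to route one class.

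Define
$$S_t=(1-q)\sum_{r<t}x_r,\qquad A_t=\max_{r\le t}(x_r+S_r),\qquad c=\max_t(qx_t-S_t)>0,$$
and let $S'_t,A'_t,c'$ be their mirror images. Put
$$c''=1+\epsilon-(1-q)\sum_tx_t,\qquad c_*=\max\{c+c',c''\},\qquad \alpha=\frac{\theta+c_*}{1+q}.$$
The number $c_*$ measures how rare the class is. Rarer classes will be allowed to use higher levels, up to $\alpha$.

The expected sum of $k_a$ over all paths with levels $x_0,\dots,x_t$, where $a$ is the first node, is $\lesssim N^{1-qx_t+S_t}$. So w.h.p. the sources of the class have volume $\lesssim N^{1-c}$, and its destinations have volume $\lesssim N^{1-c'}$. The expected total weight is $\lesssim N^{2-c''}$. Together these give total weight $\lesssim N^{2-c_*}$ w.h.p.

We also need a bound at each node $w$ in position $t$. Put $U_t=\{w\}$. For $r<t$, let $U_r$ be the set of nodes at level $x_r$ that are adjacent to $U_{r+1}$ in $G-G_j$ and do not belong to $U_{r+1}\cup\dots\cup U_t$. A shortest path of the class with $w$ in position $t$ has its $r$th node in $U_r$. Each new node is found by a fresh pairing. Except with probability $o(1/N)$, Chernoff's inequality therefore gives
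$$\operatorname{vol}(U_r)\le N^{O(\eta)}\max\{N^{x_r},\ N^{(1-q)x_r}\operatorname{vol}(U_{r+1})\},$$
with an absolute constant in $O(\eta)$, as long as $o(N)$ edges have been revealed. The resulting bounds increase as $r$ decreases, and once one reaches $N/\ln N$ the rest are trivial. Thus $\operatorname{vol}(U_0)\lesssim N^{A_t}$.

With its mirror image, this shows that w.h.p. every load in position $t$ is $\lesssim N^{\ell_t}$, where
$$\ell_t=\min\{A_t,1-c\}+\min\{A'_t,1-c'\}.$$
Call position $t$ *light* if $\ell_t\le1+\theta+\epsilon$. The identity $x_r+S'_r=1+\epsilon-c''+qx_r-S_r$ gives $\min\{A'_t,1-c'\}\le1+\epsilon-c_*+c$. Hence $t$ is light whenever
$$A_t\le(1+q)\alpha-c\qquad\text{or}\qquad A'_t\le(1+q)\alpha-c'.\tag{6}$$
The other positions are bypassed using the following deterministic fact.

**(C)** *Either every position is light, or there are $i<i'$ with the following properties. All positions $t\le i$ and $t\ge i'$ are light. There is a profile from $x_i$ to $x_{i'}$, with at most $i'-i+s$ steps and internal levels at most $\min\{\alpha,\beta\}$, that satisfies*
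$$V_t\ge qz_t,\qquad V'_t\ge qz_t,\qquad \Sigma\ge1+\epsilon.\tag{7}$$

Suppose first that $\alpha\ge\beta$ and $c_*=c''$. For $r\le t\le r'$,
$$x_r+S_r+x_{r'}+S'_{r'}=1+\epsilon-c''+x_r+x_{r'}-(1-q)\sum_{p=r}^{r'}x_p\le1+\epsilon-c''+(1+q)\beta .$$
This is at most $1+\theta+\epsilon$, so every position is light.

Next suppose that $\alpha\ge\beta$ and $c_*=c+c'$. Let $i$ and $i'$ attain the maxima that define $c$ and $c'$. For $r<i$ we have $S_r\le S_i$, and hence $x_r\le x_i$. So $A_i=(1+q)x_i-c$. By (6) all $t\le i$ are light, and likewise all $t\ge i'$. If any position remains, use the profile $x_i,\dots,x_{i'}$ itself. It has $V_t=c+S_t\ge qx_t$, the mirror inequality, and $\Sigma=1+\epsilon-c''+c+c'\ge1+\epsilon$.

Finally suppose that $\alpha<\beta$ and some position is not light. Let $l$ be the first position with $x_l+S_l>(1+q)\alpha-c$, and let $l'$ be the last with $x_{l'}+S'_{l'}>(1+q)\alpha-c'$. By (6), $l\le l'$. Both thresholds exceed $\beta$, so $0<l\le l'<n$. We have
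$$S_l\ge q\alpha-c,\qquad S'_{l'}\ge q\alpha-c'.\tag{8}$$
The first inequality follows from the definition of $c$ if $x_l\ge\alpha$, and from that of $l$ otherwise. The second is its mirror image.

Let $i$ maximize $qx_t-S_t$ over $t<l$, and define $i'>l'$ symmetrically. Keep the levels $x_i,\dots,x_{l-1}$ and $x_{l'+1},\dots,x_{i'}$. For $i<t\le l$ we have $V_t=qx_i-S_i+S_t$. In particular $g:=V_l\ge S_l$, and likewise $g':=V'_{l'}\ge S'_{l'}$.

Replace the $n_0=l'-l+1$ middle levels by $n_0+s$ new ones, working inward from the two sides. Start with the values $g$ and $g'$. At each step, take the side with the smaller value $V$, append the level $z=\min\{\alpha,V/q\}$ to it, and increase its value by $(1-q)z$. Both values are at least $qz$ at that moment, so the first two conditions of (7) hold at every new position.

At a kept position $i<t<l$, the choices of $i$ and $l$ give
$$qx_t\le V_t\le c+S_t\le(1+q)\alpha-x_t\le1-x_t .$$
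Thus $x_t\le\alpha$, and $V'_t=\Sigma-V_t-(1-q)x_t\ge qx_t$ provided that $\Sigma\ge1$. The other side is symmetric. It remains to bound $\Sigma$, which is the sum of the two final values.

On a side that starts at value $V$, the $t$th new level is $\min\{\alpha,Vq^{-t}\}$. Therefore
$$\Sigma\ge g+g'+(n_0+s)(1-q)\alpha-\psi(g)-\psi(g'),\qquad \psi(V)=(1-q)\sum_{t\ge1}(\alpha-Vq^{-t})_+ .$$
The function $\psi$ is convex and nonincreasing, and it vanishes for $V\ge q\alpha$. By (8) and $c+c'\le c_*$, we get $\psi(g)+\psi(g')\le\psi(g_0)$, where
$$g_0=q\alpha-c_*=q^{s+1}\alpha+(\theta/\beta)(\beta-\alpha).$$

Since $q^{s+1}\alpha<g_0<q\alpha$, the number $u$ of nonzero terms in $\psi(g_0)$ satisfies $1\le u\le s$. Put $\nu_0=\theta/(q\beta)$. Using $q^{-u}\ge1/q$ and Bernoulli's inequality in the form $q^{s+1-u}\ge q-(s-u)(1-q)$, we obtain
$$\psi(g_0)=u(1-q)\alpha+g_0-g_0q^{-u}\le s(1-q)\alpha-c_*-\nu_0(\beta-\alpha).$$
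With $\nu=(1-q)n_0$, it follows that
$$\Sigma\ge g+g'+c_*+\nu\alpha+\nu_0(\beta-\alpha)\ge g+g'+c_*+\beta\min\{\nu,\nu_0\}.$$

If $\nu\le\nu_0$, the right side is at least $S_l+S'_{l'}+c''+(1-q)\sum_{t=l}^{l'}x_t=1+\epsilon$. If $\nu>\nu_0$, then by (8) it is at least
$$2q\alpha+\frac\theta q\ \ge\ \theta\Big(\frac{2q}{1+q}+\frac1q\Big)\ \ge\ 2\theta\ \ge\ 1+\epsilon .$$
This proves (C).

If every position is light, we keep the paths of the class. Otherwise we keep each path up to position $i$ and from position $i'$ on. The demand between these two positions is independent of $\Gamma_j$. Its total is $\lesssim N^{2-c_*}$, and each node is an endpoint of $\lesssim N^{1+\theta}$ of it.

Multiply the end levels of the profile in (C) by $1-\epsilon/4$ and its internal levels by $1-\epsilon/2$. This turns (7) into (3) and puts all internal levels below $\beta$. The endpoints have large enough degrees, because $x_i\ge x_0\ge\epsilon/2$ and $\eta\le\epsilon^2/8$, and likewise at $i'$. By (A), the demand can be routed with load
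$$\lesssim\max\{N^{1+\theta},\ N^{1-c_*+(1+q)\alpha}\}=N^{1+\theta}.$$
No route gains more than $s$ hops. This completes the first line of (1). The second follows because $B(s)$ is nonincreasing and $q^{s+1}\to0$.

*Protocols for Long Detours.* For $s\ge(2+\delta)R$, both ends of a pair use their access paths. By (B), each node $w$ lies on $\lesssim Nk_w^{\kappa_\infty}$ of these legs.

For $s\ge(1+\delta)R$, we can afford an access path at one end. Let $a(u)$ be a fixed nearest hub of $u$, and name the pair so that $k_{a(u)}\le k_{a(v)}$. The node $u$ takes a shortest path to $a(u)$, while $v$ takes its access path. By the cell bound, a hub $a$ serves as $a(u)$ for
$$\lesssim k_a\operatorname{vol}\{b:k_b\ge k_a\}=O(Nk_a^{1-q})$$
pairs, and a non-hub lies on $\lesssim N$ first legs. Since $\kappa_\infty<1-q$, each node $w$ lies on $\lesssim Nk_w^{1-q}$ legs in all.

In both cases, with $\kappa$ as in (1), a hub $a$ is the end of $\lesssim Nk_a^\kappa$ legs. We join the two legs of a pair through a uniformly random hub, following Valiant and Brebner [13]. Up to the factor hidden in $\lesssim$, the resulting demand is dominated by a deterministic one, in which each hub $a$ spreads $Nk_a^\kappa$ evenly over all hubs. This demand has $W=O(N^2)$ and $\Lambda=O(NK^\kappa)$. The constant profile $z_t=\epsilon$ is feasible with $O(1/\epsilon)$ steps, so (A) routes it with load $\lesssim NK^\kappa$.

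With two access paths, a route has length at most $2(1+\epsilon)R+O(1)$. With one, its length is at most $\rho(u)+(1+\epsilon)R+O(1)$, and $\rho(u)\le d(u,v)$ because the shortest paths of these pairs contain a hub. For $\epsilon<\delta/2$ both protocols are admissible in their ranges of $s$. This completes the proof of (1). Since $B_T\le B(s)$, it also gives the stated value of $B_T$.

The same barrier applies to multiplicative stretch, because the pairs behind the second line of (1) are at bounded distance. If all routes have length at most $\sigma\,d(u,v)$ with $\sigma=o(\ln\ln N)$, then w.h.p. $B\ge NK^{1-o(1)}$. By the first line of (1), this is sharp whenever $\sigma\to\infty$ as well.

In summary, for $2<\lambda<3$, $m\ge3$ and cutoffs between $N^{1/2}$ and $N^{1/(\lambda-1)}$, we have found the optimal congestion exponent for every bound on the detour outside two narrow windows, at $R$ and $2R$. The estimate $B_e$ exceeds the topological bound by a power of $N$, yet it is the exact limiting scaling for protocols that keep every route close to shortest. The behavior inside the two windows, and the corresponding law for $\lambda\ge3$, are not addressed here.

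---

[1] S. Sreenivasan, R. Cohen, E. López, Z. Toroczkai, and H. E. Stanley, *Communication bottlenecks in scale-free networks*, arXiv:cs/0604023.

[2] G. Yan, T. Zhou, B. Hu, Z.-Q. Fu, and B.-H. Wang, Phys. Rev. E **73**, 046108 (2006).

[3] B. Danila, Y. Yu, J. A. Marsh, and K. E. Bassler, Phys. Rev. E **74**, 046106 (2006); arXiv:cond-mat/0701184.

[4] J. J. Ramasco, M. S. de la Lama, E. López, and S. Boettcher, *Optimization of transport protocols with path-length constraints in complex networks*, arXiv:1006.0711.

[5] C. Gkantsidis, M. Mihail, and A. Saberi, *Conductance and congestion in power law graphs*, Proc. ACM SIGMETRICS (2003).

[6] M. Ghaffari, B. Haeupler, and G. Zuzic, *Hop-constrained oblivious routing*, arXiv:2011.10446.

[7] I. Norros and H. Reittu, *On the robustness of power-law random graphs in the finite mean, infinite variance region*, arXiv:0801.1079.

[8] R. van der Hofstad and J. Komjáthy, *When is a scale-free graph ultra-small?*, arXiv:1611.03639.

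[9] F. Caravenna, A. Garavaglia, and R. van der Hofstad, *Diameter in ultra-small scale-free random graphs*, arXiv:1605.02714.

[10] P. Raghavan and C. D. Thompson, Combinatorica **7**, 365 (1987).

[11] S. Janson, Random Structures Algorithms **1**, 221 (1990).

[12] J. H. Kim and V. H. Vu, Combinatorica **20**, 417 (2000).

[13] L. G. Valiant and G. J. Brebner, *Universal schemes for parallel communication*, Proc. ACM STOC (1981).
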